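# Markers Missing Completely at Random Become Classes in Latent Class Mixed Model Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Class Mixed Model Variational Autoencoder (LCMM-VAE) clusters incomplete health trajectories by maximising a lower bound on the likelihood of the observed entries. That likelihood ignores missingness that is completely at random. We ask whether the partition that maximises the bound does too, and prove that it does not, even with a correct model, unlimited subjects and unrestricted networks. When subjects lack whole markers, a generic linear cohort with $G_0$ classes and $M$ missingness patterns needs $G_0M$ fitted classes, at full latent dimension, to close the gap per visit. At every near-optimum the fitted class then reveals the pattern. For weak, densely observed trends we solve the problem for any number of classes: the optimal partition is $k$-means on mean-filled trajectories. With the true number of classes, it can be asymptotically independent of the true class, although the likelihood classifies almost perfectly.

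**Keywords:** trajectory clustering, missing data, variational autoencoders, amortised inference, latent class models

**Data and Code Availability.** The results are theoretical and use no data or code.

**Institutional Review Board (IRB).** No human subjects are involved.

## 1. Introduction

Patients in a longitudinal cohort are seldom measured alike. Some never receive a given test, and others receive it at most visits. A phenotyping method is useful only if its classes describe patients and not these differences in measurement. When entries are missing completely at random (MCAR), likelihood methods can safely integrate them out (Rubin, 1976).

The LCMM-VAE of Letzelter et al. (2026) appears to inherit this guarantee, since it maximises a valid bound on the observed-data likelihood. However, its encoder reads one visit at a time, while its prior asks the codes to follow a class trajectory. A subject who lacks a marker cannot produce codes that follow that marker's trend, and is penalised for this at every visit. Moving the subject to another class is paid for only once.

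We ask which partition results from this trade-off. Our contributions are:

- **A lower bound on the variational gap** for arbitrary networks and data laws, with or without random effects (Section 4.1).
- **The number of classes the bound requires** when whole markers are missing: one per pair of true class and missingness pattern (Section 4.2).
- **The optimal partition for any number of classes** under weak trends, and a cohort on which it carries no information about the true classes (Section 4.3).
- **What the encoder must be given.** The visit time is not enough, whereas the prior mean is (Section 4.4).

## 2. Related Work

**Missing data in latent-variable models.** Latent-class mixed models rely on the ignorability of the likelihood (Proust-Lima et al., 2017). Variational autoencoders (VAEs) commonly fill hidden inputs with zeros and mask the reconstruction term (Mattei and Frellsen, 2019; Nazabal et al., 2020). Simkus and Gutmann (2024) show that missingness complicates the posterior and can bias the fit, and they propose richer variational families. Pattern-mixture models group subjects by mask on purpose (Little, 1993; Ghalebikesabi et al., 2021). Here the grouping arises although the mask is neither modelled nor informative.

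**Gaps in amortised inference.** The closest work is Bayer et al. (2021). They show that withholding relevant inputs from an encoder leaves a *conditioning gap* that capacity cannot close, and that it biases the generative model. Margossian and Blei (2024) determine when per-observation amortisation loses nothing. Daunhawer et al. (2022) prove an irreducible gap for multimodal VAEs that must reconstruct modalities their encoder has not seen. Our gap is a conditioning gap, and it occurs although only observed entries are reconstructed.

**Relation to prior work.** These results establish that a gap or a bias exists. We determine the partition at the optimum, with encoder, decoder and prior optimised jointly. To our knowledge, this has not been done for a deep clustering model with incomplete data. The identifiability result of Letzelter et al. (2026) concerns the law of the observations and is not contradicted. Our proofs borrow the comparison of experiments (Le Cam, 1964) and an affinity argument of Barron and Cover (1991).

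## 3. The Bound with Missing Markers

**Problem formulation.** A subject is seen at times $t_j=j/n$, $j=1,\dots,n$. It has a state $\theta$, such as a true class $c^*$ and true random effects $A^*$. Given $\theta$, its marker vectors $y_j\in\mathbb R^K$ are independent.

The subject also has a *schedule* $r$, one of finitely many laws on $\{0,1\}^K$, from which its masks $o_j$ are drawn independently. Schedule and masks are independent of $(\theta,y_1,\dots,y_n)$, so the data are MCAR. The record $v_j$ consists of $o_j$ and the observed entries of $y_j$, and $V=(v_1,\dots,v_n)$. Under `channel` missingness each schedule is a point mass, so a subject has one pattern $o$ throughout.

The basis $x_S:[0,1]\to\mathbb R^S$ has continuous, linearly independent entries, the first equal to $1$. The random-effect design $x_R$ consists of its first $R\ge0$ entries, and $S>\max(R,1)$. After a change of basis, this covers cubic B-splines with $x_R=(1,t)$. Let $\Pi_S$ and $\Pi_R$ be the orthogonal projections of $\mathbb R^n$ onto the two designs. The largest diagonal entry of $\Pi_S$ is $h=O(1/n)$.

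We write $|\cdot|$ for the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the root mean square over visits, or over pairs of visits.

### 3.1 Generative and Inference Models

A *fit* is an LCMM-VAE with at most $G$ classes and latent dimension $L$. It draws a class $g\sim\pi$ and a matrix $A$ with independent rows $\mathcal N(0,D_l)$, and then
$$z_j\sim\mathcal N\big(\mu_g(t_j)+Ax_R(t_j),\,I_L\big),\qquad y_j\sim\mathcal N\big(f(z_j),\operatorname{diag}(\sigma_y^2)\big),$$
where $\mu_g=B^{(g)}x_S$. Its variational law is
$$\gamma_g(V)\,q(A\mid V)\prod_j q(z_j\mid v_j),$$
with the Gaussian factors of Letzelter et al. (2026).

The decoder, and the encoder's means and variances, may be any measurable functions. Giving the encoder the mask changes nothing for continuous markers, since a zero-filled input reveals it almost surely. The *fitted class* $\hat c$ is drawn from the responsibilities $\gamma(V)$.

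### 3.2 The Deficit

Let $\mathcal L$ be a subject's evidence lower bound and $p^*$ the true density. We define the *deficit*
$$\mathcal D=\mathbb E\big[\log p^*(\text{observed entries}\mid\text{masks})-\mathcal L\big]\ge0 .$$
Maximising the expected bound is the same as minimising $\mathcal D$. We write $\mathcal D_G^*$ for its infimum over fits, and $\mathcal I$ for the mutual information between $\theta$ and $V$ given $r$.

Limits are taken as $n\to\infty$, with the dimensions, $G$, the true prevalences and the law of $r$ fixed. Every true class and every schedule has positive probability.

## 4. Results

### 4.1 A Lower Bound for Arbitrary Networks

Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ define the Hellinger distance. A subject's *fingerprint* $d^*(j,k)$ is the Hellinger distance between the laws of $v_j$ and $v_k$ given $(\theta,r)$. It measures how well one record tells two times apart. A latent curve $m$ has fingerprint
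$$d_m(j,k)=\psi\big(|m(t_j)-m(t_k)|^2\big),\qquad \psi(u)=(2-2e^{-u/8})^{1/2},$$
which is the Hellinger distance between $\mathcal N(m(t_j),I)$ and $\mathcal N(m(t_k),I)$.

**Theorem 1.** *For every cohort and every fit with finite deficit, there is a curve $m=\mu_{\hat c}+Ax_R$, with $A$ a function of $(\theta,r,\hat c)$, such that*
$$\mathbb E\|d^*-d_m\|^2\le\frac4n\big(\mathcal D+\mathcal I+\log G+\tau\big).$$
*Here $\tau=0$ if $R=0$. If $R>0$, we assume $h\le1/2$, and $\tau=2\mathcal D+2nhL$.*

The networks enter only through the deficit. Hiding an informative marker shrinks the fingerprint, so a single class curve cannot serve subjects with and without that marker. Appendix B gives the proof.

**Example.** Take a homogeneous cohort with two independent Gaussian markers of unit variance, with means $6t$ and $0$. Half the subjects, chosen at random, lack the first marker. Let $n=20$, $R=0$ and $L=2$.

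Incomplete subjects have $d^*=0$, and complete ones have $\|d^*\|^2>0.77$. Every single-class fit therefore has $\mathcal D>20\times0.77/16>0.96$. Lemma 7 gives $\mathcal D_2^*\le\log2<0.70$, using one class for each half. The bound thus prefers two phenotypes to the true single one.

### 4.2 Whole Markers Missing

Suppose the cohort is itself an LCMM-VAE with $G_0$ classes, a linear decoder $W\in\mathbb R^{K\times L}$ and diagonal noise covariance $\Sigma\succ0$. Given $\theta$,
$$y_j\sim\mathcal N(Wm_j^*,C),\qquad C=WW^\top+\Sigma,\qquad m_j^*=B_*^{(c^*)}x_S(t_j)+A^*x_R(t_j).$$
Missingness is `channel`, with $M$ non-empty patterns. A subscript $o$ restricts a matrix to the observed markers, and $J_o=W_o^\top C_o^{-1}W_o$.

For a coefficient matrix $B$, let $\tilde B$ keep the columns of index above $\max(R,1)$. The *signature* of class $c$ under pattern $o$ is
$$\Gamma_{c,o}=\tilde B_*^{(c)\top}J_o\,\tilde B_*^{(c)} .$$
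If $L=K$, put $\eta=0$. Otherwise put
$$\eta=\frac{\max_j\mathbb E|m_j^*|^2}{2(1+\omega)},$$
where $\omega$ is the smallest positive eigenvalue among the matrices $W_o^\top\Sigma_o^{-1}W_o$.

**Theorem 2.** *Assume the $G_0M$ signatures are distinct, which holds for Lebesgue-almost every $(W,\{B_*^{(c)}\})$.*

*(a) If $G<G_0M$, then $\liminf\mathcal D_G^*/n>0$. If $G\ge G_0M$ and $L=K$, then $\mathcal D_G^*=O(\log n)$.*

*(b) Let $G\ge G_0M$ and $L=K$. For any fits with $\mathcal D\le\mathcal D_G^*+o(n)$, there are maps $T_n$ such that*
$$\Pr\big(T_n(\hat c)=(c^*,o)\big)\to1 .$$

*(c) Let $G\ge G_0M$ and $R=0$, with any $L\le K$. Let $\Delta_n$ be the least distance between the $G_0M$ fingerprints, so that $\liminf\Delta_n>0$. For any fit with $\mathcal D\le\mathcal D_G^*+s$, there is a map $T$ such that*
$$\Pr\big(T(\hat c)\ne(c^*,o)\big)\le\frac{16}{\Delta_n^2}\Big(\eta+\frac{s+2\log G}{n}\Big).$$

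On complete data, $M=1$ and part (b) says that the method recovers the true classes. The additional classes are therefore due to the masks alone. A homogeneous cohort can require $2^K-1$ of them, while its expected log-likelihood is maximised with one. Random effects do not prevent this. Appendix C gives the proof.

### 4.3 Any Number of Classes

We now allow any $G$ and masks that vary between visits. Let $R=0$ and $L=K$, and suppose that
$$y_j\mid c^*\sim\mathcal N\big(\varepsilon\,\nu_{c^*}(t_j),I_K\big),\qquad\varepsilon\to0,\qquad n\varepsilon^2\to\infty .$$
A trend is then faint at each visit but clear over a whole record. The curves $\nu_c$ may depend on $n$. They have entries in the span of $x_S$, mean zero over the visits, and $|\nu_c(t_j)|\le1$. This cohort belongs to the model, with $W=I/\sqrt2$ and $\Sigma=I/2$.

We assume one of two conditions:

- **(C1)** Every schedule gives positive probability to a complete visit.
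- **(C2)** The classes differ in amplitude only: $\nu_{c,k}=a_{ck}\varphi_k$, with $a_{ck}\ge0$ and $\varphi_1,\dots,\varphi_K$ orthonormal for $\|\cdot\|$. The schedules are arbitrary.

Let $\rho=\mathbb E[o_j\mid r]\in[0,1]^K$ be a subject's observation rates, and put $u=\rho\odot\nu_{c^*}$. Then $\varepsilon u$ is the subject's expected trajectory once hidden cells are filled with the marker means. Define
$$\Lambda(\hat c)=\mathbb E\big\|u-\mathbb E[u\mid\hat c]\big\|^2,\qquad \Lambda_0=\mathbb E\sum_k\rho_k(1-\rho_k)\|\nu_{c^*,k}\|^2 .$$
Thus $\Lambda(\hat c)$ is the $k$-means loss of the fitted classes on $u$. Let $\Lambda_G^*$ be the optimal $k$-means loss with $G$ centres.

**Theorem 3.** *Under (C1) or (C2), for every $G$,*
$$\mathcal D_G^*=\frac{n\varepsilon^2}{2}\big(\Lambda_0+\Lambda_G^*+o(1)\big).$$
*Any fits with $\mathcal D\le\mathcal D_G^*+o(n\varepsilon^2)$ satisfy $\Lambda(\hat c)-\Lambda_G^*\to0$.*

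The optimal partition depends only on the product of trend and observation rate. It confuses a rarely measured subject with a slowly changing one.

**Corollary 4.** *Let $K=2$, with the second marker always observed and without trend. Let the first have trend $\frac23\varepsilon\nu$ or $\varepsilon\nu$ in two equally likely classes, where $\liminf\|\nu\|>0$. Let it be observed at rate $0.3$ or $0.9$, each with probability $1/2$.*

*With $G=2$, the fitted class of any fits as in Theorem 3 agrees with the rate group, up to relabelling, with probability tending to one. It is therefore asymptotically independent of $c^*$. The Bayes classifier recovers $c^*$ with probability tending to one.*

Appendix D proves both results.

### 4.4 What the Encoder Must Be Given

**Proposition 5.** *Consider the cohort of Section 4.2 with $R=0$.*

*(a) Let the encoder also receive $t_j$. Put $\delta(t)=(B_*^{(c)}-B_*^{(c')})x_S(t)$, and suppose that $\delta^\top J_o\delta$ and $\delta^\top J_{o'}\delta$ are different functions for some $c,c',o,o'$. Then any fits with $\Pr(\hat c=c^*)\to1$ have $\liminf\mathcal D/n>0$.*

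*(b) Let the encoder instead receive $\mu_g(t_j)$ and return a Gaussian with full covariance. Then the true parameters, with the exact class posteriors, attain $\mathcal D=0$.*

In case (a), with $L=K$, the true partition still loses to its refinement by pattern. Case (b) is the principle behind structured VAEs (Johnson et al., 2016). Appendix E gives the proof.

## 5. Discussion

A valid lower bound on an ignorable likelihood need not be ignorable itself. This affects how classes are validated. If measurement practice differs between hospital units, classes driven by masks can differ in unit type and outcome. Fitted classes should therefore also be compared with observation rates.

On gait data with whole markers removed at three rates, Letzelter et al. (2026) report adjusted Rand indices of $0.79$, $0.59$ and $0.15$ for LCMM-VAE. For $k$-means on the mean-filled panel they report $0.76$, $0.44$ and $0.17$. The parallel decline is what our mechanism suggests, although those data lie outside our assumptions.

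**Limitations.** We study near-maximisers of the expected bound on a common grid. We do not study finite cohorts, the path of training, or the selection of $G$ on a frozen encoder.

Theorem 1 holds for any data law, but Theorems 2 and 3 use Gaussian cohorts. Their exact conclusions need $L=K$, as in the gait experiment, and noise variances that can approach zero. For $L<K$, Theorem 2(c) is informative when the observed latent directions are measured precisely. The optimal partition for strong trends and few classes remains open.

## 6. Conclusion

An encoder that reads one visit, combined with a prior on whole trajectories, turns differences in measurement into classes. With missing markers and enough classes, the optimum separates the patterns. With weak trends, it clusters mean-filled curves. Larger networks do not remove the effect, because it comes from what the encoder is allowed to see.

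## Appendix A. Preliminaries

Let $Q$ draw $(\theta,r,V)$ from the cohort and then $(Z,\hat c,A)$ from the variational law, with $Z\in\mathbb R^{n\times L}$. Let $P$ draw the schedule and masks from their true law, and then $(\hat c,A,Z)$ and the observed entries from the fit. By MCAR,
$$\mathcal D=\mathrm{KL}(Q\,\|\,P)\quad\text{on }(r,V,Z,\hat c,A).$$
Expectations are under $Q$ unless marked, and curves are identified with $n\times L$ matrices.

Given $(\theta,r)$, the pairs $(v_j,z_j)$ are independent under $Q$. We write $Q_j$ for their laws, $Q^{\theta,r}=\bigotimes_jQ_j$, and $\bar Z=\mathbb E[Z\mid\theta,r]$.

For $b\in\mathbb R^L$, let $P_b$ be the law of $(v,z)$ when the mask is drawn from $r$, $z\sim\mathcal N(b,I)$, and the observed entries come from the decoder. For a curve $m$, put $P^m=\bigotimes_jP_{m_j}$.

If $X$ has law $\chi^2_d$ under $P'$, then $\mathbb E_{P'}e^{X/4}=2^{d/2}$. The Donsker–Varadhan inequality $\mathbb E_{Q'}F\le\mathrm{KL}(Q'\|P')+\log\mathbb E_{P'}e^F$ gives
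$$\mathbb E_{Q'}X\le4\,\mathrm{KL}(Q'\|P')+2d.\tag{1}$$
The same inequality shows that $\mathbb E|Z|^2<\infty$ when $\mathcal D<\infty$.

**Lemma 6.** *If $h\le1/2$, then $\mathbb E|\Pi_S(Z-\bar Z)|^2\le h(8\mathcal D+4nL)$.*

*Proof.* The rows of $Z-\bar Z$ are conditionally independent and centred. Hence
$$\mathbb E|\Pi_S(Z-\bar Z)|^2\le h\,\mathbb E|Z-\bar Z|^2,\qquad \mathbb E|(I-\Pi_S)Z|^2\ge(1-h)\,\mathbb E|Z-\bar Z|^2 .$$
Under $P$, the variable $|(I-\Pi_S)Z|^2$ is $\chi^2$ with at most $nL$ degrees of freedom. Apply (1). ∎

When bounding $\mathcal D_G^*$ from above, we may let $\gamma$ and $q(A)$ depend on $(\theta,r)$. Indeed, for each $V$, the resulting bound is at most its supremum over these local parameters.

## Appendix B. Proof of Theorem 1

*Random effects.* For class $g$, put $m^g=\mu_g+\Pi_R(\bar Z-\mu_g)$. The prior density of $Z$ in class $g$ is at most its maximum over $A$, so
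$$p(Z\mid g)\le\mathcal N(Z;m^g,I)\exp\big(\tfrac12|\Pi_R(Z-\bar Z)|^2\big).$$
By Lemma 6, the exponent has mean at most $\tau$.

Marginalising $A$ can only decrease $\mathrm{KL}(Q\|P)$. Replacing the law of $(V,Z)$ given $r$ by $Q^{\theta,r}$ adds $\mathcal I$. With $m=m^{\hat c}$, we obtain
$$\mathbb E\log\frac{\gamma_{\hat c}\,dQ^{\theta,r}}{\pi_{\hat c}\,dP^{m}}\le\mathcal D+\mathcal I+\tau.\tag{2}$$

*The fitted class.* Let $\alpha_g=\int\sqrt{dQ^{\theta,r}\,dP^{m^g}}$. Summing over $\hat c$ and using $\gamma_g\le1$ gives
$$\mathbb E\Bigg[\frac1{\alpha_{\hat c}}\Big(\frac{\pi_{\hat c}\,dP^{m}}{\gamma_{\hat c}\,dQ^{\theta,r}}\Big)^{1/2}\Bigg]\le\sum_g\sqrt{\pi_g}\le\sqrt G .$$
By Jensen's inequality, $\mathbb E[-2\log\alpha_{\hat c}]$ is at most the left side of (2) plus $\log G$.

Affinities multiply over visits, and $-2\log a\ge2-2a$. With $e_j=H(Q_j,P_{m_j})$, it follows that
$$\mathbb E\sum_je_j^2\le\mathcal D+\mathcal I+\tau+\log G.\tag{3}$$

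*Fingerprints.* The laws $Q_j$ and $Q_k$ attach the same encoder to $v_j$ and $v_k$, so $H(Q_j,Q_k)=d^*(j,k)$. The laws $P_{m_j}$ and $P_{m_k}$ attach the same mask law and decoder to two Gaussians, so $H(P_{m_j},P_{m_k})=d_m(j,k)$.

The triangle inequality gives $|d^*(j,k)-d_m(j,k)|\le e_j+e_k$. Squaring and averaging yields $\|d^*-d_m\|^2\le\frac4n\sum_je_j^2$, and (3) concludes. ∎

## Appendix C. Proof of Theorem 2

### C.1 A Fit with One Class per Pair

**Lemma 7.** *Let $G\ge G_0M$. If $R=0$, then $\mathcal D_G^*+\mathcal I\le n\eta+\log G$. If $R>0$, the same holds with an additional $O(\log n)$.*

*Proof.* *One pattern.* Write $W_o^\top\Sigma_o^{-1}W_o=U_o\operatorname{diag}(\omega_l)U_o^\top$ with $U_o$ orthogonal. Let $E_o$ be $U_o^\top$ with row $l$ set to zero whenever $\omega_l=0$, and put $b=E_om_j^*$. Then $W_oU_ob=W_om_j^*$. So the model
$$z\sim\mathcal N(b,I),\qquad y_o\mid z\sim\mathcal N(W_oU_oz,\Sigma_o)$$
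gives $y_o$ its true law given $\theta$.

Its posterior has independent coordinates
$$\mathcal N\Big(\frac{b_l+s_l}{1+\omega_l},\frac1{1+\omega_l}\Big),\qquad s=U_o^\top W_o^\top\Sigma_o^{-1}y_o .$$
Take as encoder the same law with $b$ replaced by $0$. The bound at this visit falls short of $\log p^*(y_o\mid\theta)$ by the divergence from encoder to posterior, which is
$$\sum_l\frac{b_l^2}{2(1+\omega_l)}\le\frac{|m_j^*|^2}{2(1+\omega)} .$$

*One decoder for all patterns.* Choose points $\xi_o\in\mathbb R^L$, and shift the prior and encoder of pattern $o$ by $\xi_o$. Define $f(z)=WU_o(z-\xi_o)$, where $\xi_o$ is the point nearest to $z$. Then $|f(z)|\le|W|\,|z-\xi_{o'}|$ for every $o'$. As the points move apart, dominated convergence shows that each expected reconstruction term tends to the one above.

*Classes and random effects.* Give the pair $(c,o)$ its true prevalence and the curve $\xi_o+E_oB_*^{(c)}x_S$, and assign each subject to its own pair. This costs at most $\log G$ on average.

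If $R>0$, take $D_l=I$, and let $q(A)$ have mean $E_oA^*$ and covariance $I/n$. This costs $O(1)$ in the latent term and $O(\log n)$ in the random-effect term.

The expected true log-likelihood given $\theta$ exceeds the unconditional one by $\mathcal I$. This proves the claim for $L<K$.

*The case $L=K$.* For small $\sigma$, the same cohort is generated by $W'=(C-\sigma^2I)^{1/2}$, noise $\sigma^2I$ and latent means $W'^{-1}Wm_j^*$. Apply the construction to this representation. As $\sigma\to0$, the matrix $W'^{-1}W$ stays bounded and $1+\omega\ge\lambda_{\min}(C)/\sigma^2\to\infty$. ∎

### C.2 Fingerprints Determine Signatures

Let $x$ be $x_S$ without its first entry. For $\Gamma\succeq0$, put
$$d_\Gamma(s,t)=\psi\big((x(s)-x(t))^\top\Gamma\,(x(s)-x(t))\big).$$

**Lemma 8.** *Let $\Gamma_n,\Gamma_n^*\succeq0$, with $\Gamma_n^*$ bounded. If $\|d_{\Gamma_n}-d_{\Gamma_n^*}\|\to0$, then $\Gamma_n-\Gamma_n^*\to0$.*

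*Proof.* The vectors $x(t)-x(0)$ span $\mathbb R^{S-1}$. By polarisation, the function $d_\Gamma$ on $[0,1]^2$ therefore determines $\Gamma$.

Suppose $|\Gamma_n|\to\infty$ along a subsequence. Along a further one, $\Gamma_n/|\Gamma_n|$ has a non-zero limit, whose quadratic form in $x(s)-x(t)$ is positive on some closed square. On that square $d_{\Gamma_n}\to\sqrt2$ uniformly, whereas $d_{\Gamma_n^*}$ stays bounded away from $\sqrt2$. This contradicts the hypothesis.

So both sequences are bounded. For any joint limit $(\Gamma,\Gamma^*)$, convergence of Riemann sums gives $d_\Gamma=d_{\Gamma^*}$, and hence $\Gamma=\Gamma^*$. ∎

### C.3 Conclusion of the Proof

*Genericity.* Each equality of two signatures is a real-analytic condition on $(W,\{B_*^{(c)}\})$, so it suffices to violate it once. If $c\ne c'$, take $B_*^{(c')}=0$ and make the other signature non-zero. If $c=c'$ and $o\ne o'$, let $W$ have a single non-zero row, at a marker observed in only one of the two patterns. Exactly one of $J_o,J_{o'}$ is then zero, and a suitable $B_*^{(c)}$ separates the signatures.

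*Fits with $\mathcal D=o(n)$.* Let $X_R$ be the random-effect design matrix. Data processing through the true latent states gives
$$\mathcal I\le\log G_0+\tfrac12\sum_l\log\det(I+D_l^*X_R^\top X_R)=O(\log n).$$
Theorem 1 therefore gives $\|d^*-d_m\|\to0$ in probability.

Both fingerprints have the form $d_\Gamma$. For $d_m$, the matrix $\Gamma$ is the Gram matrix of the non-constant coefficient columns of $m$. For $d^*$, it is that of $m^*$ in the inner product $J_o$, and its law does not depend on $n$. By tightness and Lemma 8, their difference tends to zero in probability.

Random effects do not alter the columns of index above $\max(R,1)$. Reading off that block,
$$\tilde B^{(\hat c)\top}\tilde B^{(\hat c)}-\Gamma_{c^*,o}\to0\quad\text{in probability}.$$
Let $T_n(g)$ be the pair whose signature is nearest to $\tilde B^{(g)\top}\tilde B^{(g)}$. Then $\Pr(T_n(\hat c)=(c^*,o))\to1$.

*Parts (a) and (b).* This argument also applies along subsequences. Its conclusion is impossible when $G<G_0M$, because every pair has positive probability. Together with Lemma 7, this proves (a) and (b).

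*Part (c).* Lemma 8 gives $\liminf\Delta_n>0$. Theorem 1 and Lemma 7 give
$$\mathbb E\|d^*-d_{\mu_{\hat c}}\|^2\le4\Big(\eta+\frac{s+2\log G}{n}\Big).$$
Let $T(g)$ be the pair whose fingerprint is nearest to $d_{\mu_g}$. An error requires $\|d^*-d_{\mu_{\hat c}}\|\ge\Delta_n/2$, and Markov's inequality concludes. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 4

Here $\langle\cdot,\cdot\rangle$ is the inner product associated with $\|\cdot\|$, and a dot is the Euclidean or Frobenius product.

### D.1 Upper Bound

Take $f(z)=\sqrt{1-\sigma^2}\,z$ with noise variance $\sigma^2$. As encoder, take the exact posterior under the prior $\mathcal N(0,I)$. It is diagonal, with mean $\sqrt{1-\sigma^2}\,o\odot y$. At prior mean $b$, the bound for one visit equals
$$\log\mathcal N(y_o;0,I)+\sqrt{1-\sigma^2}\,(o\odot y)\cdot b-\tfrac12|b|^2 .$$
As $\sigma\to0$, its expected shortfall from the log-likelihood given $c^*=c$ tends to $\frac12|\varepsilon\,o\odot\nu_c(t_j)-b|^2$.

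Assign subjects by an optimal $k$-means partition of $u$, and use $\varepsilon$ times its centres as class curves. Averaging over masks and subjects gives
$$\mathcal D_G^*\le\tfrac12n\varepsilon^2(\Lambda_0+\Lambda_G^*)+\log G.\tag{4}$$

### D.2 Lower Bound

By (4), it suffices to consider fits with $\mathcal D=O(n\varepsilon^2)$. We show that they satisfy
$$\mathcal D\ge\tfrac12n\varepsilon^2\big(\Lambda_0+\Lambda(\hat c)-o(1)\big).\tag{5}$$
Since $\Lambda(\hat c)\ge\Lambda_G^*$, the theorem follows from (4) and (5).

*Reduction to one visit.* Let $Q^o_{cj}$ and $P^o_b$ be the laws $Q_j$ and $P_b$ given mask $o$ and true class $c$. Put
$$\Phi(c,o,m)=\frac1n\sum_j\mathrm{KL}(Q^o_{cj}\,\|\,P^o_{m_j}).$$
The log-ratio $\log(dQ^{\theta,r}/dP^{\mu_g})$ depends on $g$ only through $-Z\cdot\mu_g+\frac12|\mu_g|^2$. Also $\mathbb E\log(\gamma_{\hat c}/\pi_{\hat c})\ge0$ and $\mathcal I\le\log G_0$. So (2) gives
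$$n\,\mathbb E\,\Phi(c^*,o,\mu_{\hat c})\le\mathcal D+\log G_0+\mathbb E[(Z-\bar Z)\cdot\mu_{\hat c}],$$
where $o$ is a fresh mask drawn from $r$.

With $N=\Pi_S(Z-\bar Z)$, the last term equals
$$\mathbb E[N\cdot(\mu_{\hat c}-\Pi_SZ)]+\mathbb E|N|^2 .$$
Lemma 6 gives $\mathbb E|N|^2=O(1)$, and (1) gives $\mathbb E|\Pi_SZ-\mu_{\hat c}|^2\le4\mathcal D+2SL$. The term is thus $O(\sqrt{n\varepsilon^2})$, and
$$\mathbb E\,\Phi(c^*,o,\mu_{\hat c})\le\mathcal D/n+o(\varepsilon^2)=O(\varepsilon^2).\tag{6}$$

*Expansion.* Fix $(c,o,m)$ and write $m=\bar m+m^\circ$, with $\bar m$ the mean over visits. Let $Q_0^o$ draw $y_o\sim\mathcal N(0,I)$ and then $z$ from the encoder, and write $\mathbb E_0$ for its expectation. Uniformly in $j$,
$$\ell_j:=\frac{dQ^o_{cj}}{dQ^o_0}=1+\varepsilon\sum_{k:\,o_k=1}\nu_{c,k}(t_j)\,y_k+O(\varepsilon^2)\quad\text{in }L^2(Q_0^o).\tag{7}$$
Let $\bar\ell$ be the mean of the $\ell_j$, and put $\bar Q=\bar\ell\,Q_0^o$ and $\kappa=\mathrm{KL}(\bar Q\|P^o_{\bar m})$.

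Because $\nu_c$ is centred, $\bar\ell=1+O(\varepsilon^2)$ in $L^2$, so $\mathrm{KL}(\bar Q\|Q_0^o)=O(\varepsilon^4)$. Jensen's inequality also gives $\bar\ell\ge e^{-\varepsilon^2/2}$. Inserting $\bar Q$ and $P^o_{\bar m}$ into each divergence yields
$$\Phi=\tfrac12\varepsilon^2\|o\odot\nu_c\|^2+\kappa-X+\tfrac12\|m^\circ\|^2+O(\varepsilon^4),\tag{8}$$
where
$$X=\frac1n\sum_j\mathbb E_0\big[(\ell_j-1)\,(z-b)\cdot m_j^\circ\big].$$
The value of $X$ is the same for every $b\in\mathbb R^L$.

By (1) and the lower bound on $\bar\ell$, we have $\mathbb E_0|z-\bar m|^2=O(1+\kappa)$. Hence $|X|=O(\varepsilon\|m^\circ\|\sqrt{1+\kappa})$. For small $\varepsilon$, (8) then gives
$$\kappa+\|m^\circ\|^2=O(\Phi+\varepsilon^2).\tag{9}$$

*The encoder's linear response.* For each marker $k$ observed in $o$, put $w_{ko}=\mathbb E_0[z\,y_k]$. Let $\Omega_o$ be the matrix with these columns.

Fix a schedule $r$ and a true class $c$. Choose $g$ with $\Pr(\hat c=g\mid c^*=c,r)\ge1/G$, and let $b$ be the mean of $\mu_g$ over visits. By (6) and (9), $\kappa\to0$ at $m=\mu_g$ for every $o$ in the support of $r$. For these masks $\mathbb E_0|z-b|^2=O(1)$, and Pinsker's inequality gives
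$$\mathrm{TV}(Q_0^o,P_b^o)\to0.\tag{10}$$

We can therefore couple $z-b$ with $\zeta\sim\mathcal N(0,I)$ so that they differ with vanishing probability. For unit vectors $a$ and $e$, we have $\mathbb E[(a\cdot\zeta)(e\cdot y_o)]\le1$. Replacing $\zeta$ by $z-b$ changes this by $o(1)$, by Hölder's inequality. Hence
$$\|\Omega_o\|_{\mathrm{op}}\le1+o(1).\tag{11}$$
Using this $b$ and (7) in $X$, we obtain, for every true class $c$ and every curve $m$,
$$X=\varepsilon\sum_{k:\,o_k=1}\langle w_{ko}^\top m^\circ,\nu_{c,k}\rangle+O(\varepsilon^2\|m^\circ\|).$$

*One curve for all masks.* We now find a $K$-dimensional curve $m^\sharp$, depending on $m$ but not on $(c,o)$, such that
$$\|m^\sharp\|\le(1+o(1))\|m^\circ\|,\qquad X\le\varepsilon\langle m^\sharp,o\odot\nu_c\rangle+o(\varepsilon)\|m^\circ\|.\tag{12}$$

Under (C1), the limit (10) holds with the same $b$ for $o$ and for the complete mask $\mathbf 1$. The pair $(z,y_k)$ has the same law under $P_b^o$ and $P_b^{\mathbf 1}$, so its laws under $Q_0^o$ and $Q_0^{\mathbf 1}$ merge in total variation. Under both, $(z-b)y_k$ is bounded in $L^{4/3}$. Thus $w_{ko}-w_{k\mathbf 1}\to0$, and by (11) the curve $m^\sharp=\Omega_{\mathbf 1}^\top m^\circ$ satisfies (12).

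Under (C2), take
$$m^\sharp_k=\Big|\frac1n\sum_jm_j^\circ\,\varphi_k(t_j)\Big|\,\varphi_k .$$
Bessel's inequality gives the first part of (12). The second follows from $a_{ck}\ge0$ and $|w_{ko}|\le1+o(1)$.

*Conclusion.* By (8), (12) and $\kappa\ge0$, uniformly in $m$,
$$\Phi(c,o,m)\ge\tfrac12\|\varepsilon\,o\odot\nu_c-m^\sharp\|^2-o(1)\big(\varepsilon^2+\|m^\circ\|^2\big).$$
Put $m=\mu_{\hat c}$ and take expectations. The error term is $o(\varepsilon^2)$ by (6) and (9). Averaging over the fresh mask turns the main term into
$$\tfrac12\varepsilon^2\Lambda_0+\tfrac12\mathbb E\|\varepsilon u-\mu^\sharp_{\hat c}\|^2\ \ge\ \tfrac12\varepsilon^2\big(\Lambda_0+\Lambda(\hat c)\big).$$
With (6), this proves (5). ∎

### D.3 Proof of Corollary 4

Condition (C1) holds. The first entry of $u$ is $\nu$ times $0.2$, $0.3$, $0.6$ or $0.9$, with equal probabilities. The three contiguous splits have sums of squares $0.18$, $0.05$ and $0.26/3$. So the unique optimal centres are $0.25$ and $0.75$, and assignment to the nearest one separates the two rates.

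The loss is continuous in the four assignment probabilities. By Theorem 3, each of their limit points is optimal, and so equals this assignment up to relabelling.

Finally, given the masks, the statistic $\sum_jo_{j1}\nu(t_j)y_{j1}$ is Gaussian in each class. Its two means are $\frac13\varepsilon\big(\sum_jo_{j1}\nu(t_j)^2\big)^{1/2}$ standard deviations apart, which tends to infinity in probability. ∎

## Appendix E. Proof of Proposition 5

(a) The derivation of (3) allows the encoder to depend on $j$. Suppose $\mathcal D=o(n)$ along a subsequence. Let $e_j(c,o)$ be $e_j$ for true class $c$, pattern $o$ and fitted class $c$. Since $\Pr(\hat c=c^*)\to1$, (3) gives $\frac1n\sum_je_j(c,o)^2\to0$ for every pair.

At a given visit, classes $c$ and $c'$ use the same encoder. The triangle inequality of Appendix B therefore gives
$$\Big|\psi\big(\delta(t_j)^\top J_o\,\delta(t_j)\big)-\psi\big(|\mu_c(t_j)-\mu_{c'}(t_j)|^2\big)\Big|\le e_j(c,o)+e_j(c',o).$$
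The second term on the left does not depend on $o$. Hence $\|\psi(\delta^\top J_o\delta)-\psi(\delta^\top J_{o'}\delta)\|\to0$, which is impossible for two different continuous functions.

(b) Given the class, the visits are independent. The true posterior of $z_j$ is Gaussian and depends only on $v_j$ and $\mu_g(t_j)$. The variational family thus contains the exact posterior, and the bound equals the true log-likelihood. ∎
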